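# Jump moments from a three-term recurrence: A short proof for the time-reversed Ehrenfest process

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ehrenfest process links generative models on discrete state spaces to score-based models in continuous space. The link rests on a result of Winkler, Richter and Opper, which identifies the first two jump moments of the time-reversed process up to small remainders. We give a short algebraic proof of this result. A three-term recurrence determines the difference of the two backward rates, and Newton's inequality then confines their sum. This yields the first moment exactly and the second with an explicit error of order $1/S$, where $S+1$ is the number of states. One remainder in the original statement needs a correction. For the first moment, $o(S^{-1/2})$ is false with the one-sided difference used there. We prove the sharp order $O(S^{-1/2})$, and obtain $O(S^{-1})$ with the central difference.

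## 1. Introduction

A diffusion model generates data by running a noising process backwards in time. In continuous space the backward dynamics is governed by the score function (Song et al., 2021), and in discrete space by ratios of probabilities (Campbell et al., 2022). Winkler et al. (2024) connect the two settings through the scaled Ehrenfest process, a birth-death process with step size $\delta=2/\sqrt S$. Their main result, Proposition 3.4, expresses the backward jump moments through the forward moments $b$ and $D$:

$$
\overleftarrow b=-b+D\;\mathbb E_{x_0\sim p_{0|t}(\cdot|x)}\left[\frac{p_{t|0}(x+\delta|x_0)-p_{t|0}(x|x_0)}{\delta\,p_{t|0}(x|x_0)}\right]+R_1,
\qquad
\overleftarrow D=D+R_2. \tag{1}
$$

Both remainders are stated to be $o(S^{-1/2})$.

The original argument expands the backward rates and exchanges a backward difference of $p_{t|0}$ for a forward one. The resulting error must then be divided by the small probability $p_{t|0}(x|x_0)$ and averaged over $x_0$. Controlling this quotient is the real difficulty, and it is not estimated there. The natural way to complete the argument would be a local limit theorem for $p_{t|0}$ and its differences.

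We avoid this step by computing the moments first and reading off the finite differences afterwards. Our contributions are the following:

- We obtain $\overleftarrow b$ exactly and bound $\overleftarrow D$ explicitly, for every $S$, every state and every initial law. The proof takes one derivative of a polynomial and uses two elementary inequalities. It needs no limit theorem and no approximation of $p_{t|0}$.
- From a single identity we then deduce (1) with $R_1=O(S^{-1/2})$ and $R_2=O(S^{-1})$. With the central difference, $R_1$ is $O(S^{-1})$ as well.
- We show that our two departures from the printed statement are forced. The claim $R_1=o(S^{-1/2})$ fails even in equilibrium, and (1) can fail if all of the initial mass escapes to infinity as $S$ grows.

Section 2 recalls time-reversal. Section 3 states the result and discusses its sharpness, and Section 4 concludes. The proofs are in Appendix A.

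### 1.1. Related work

The only derivation of (1) known to us is that of Winkler et al. (2024); see also Winkler (2024) for an account of the model. Chandra et al. (2025) obtain Gaussian diffusion as a large-population limit of more general discrete diffusions, at the level of paths and training objectives.

Exact denoising formulas are known for several discrete models. Pham et al. (2025) write the backward rates of independent bit flips as affine functions of a denoiser, and our formula for $\overleftarrow b$ could also be derived by summing theirs over the bits. Shenfeld et al. (2026a,b) use Tweedie-type formulas for binomial and Poisson noise.

Our tools are classical. The recurrence below is that of the Krawtchouk polynomials, whose role in the Ehrenfest model goes back to Kac (1947) and Karlin and McGregor (1965). Newton's inequality is a standard tool for sums of Bernoulli variables (Pitman, 1997). The idea of bounding ratios by combining a recurrence with such an inequality is borrowed from work on Bessel functions (Amos, 1974; Laforgia and Natalini, 2010). What we add is its application to the backward jump moments.

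### 1.2. Notation

The initial law is $p_0$, the law at time $t$ is $p_t$, and $p_{t|s}(x|y)$ is the probability of state $x$ at time $t$ given state $y$ at time $s$. Probabilities vanish outside the state space $\Omega$. We fix $t>0$ and write $\mathbb E_x$ for the expectation over $x_0$ under the posterior

$$
p_{0|t}(x_0|x)=\frac{p_0(x_0)\,p_{t|0}(x|x_0)}{p_t(x)}.
$$

The symbol $O(\cdot)$ refers to $S\to\infty$, with constants that depend only on $t$ and on the number $K$ in Proposition 3.2.

## 2. Time-reversal and jump moments

Consider an irreducible Markov jump process on a finite set $\Omega\subset\mathbb R$ that jumps from $x$ to $y$ at rate $r(y|x)$. All transition probabilities $p_{t|0}$ are then positive. Bayes' rule gives $p_{t-s|t}(y|x)=p_{t|t-s}(x|y)\,p_{t-s}(y)/p_t(x)$. Dividing by $s$ and letting $s\downarrow0$, we find for $y\ne x$ the backward rates

$$
\overleftarrow r_t(y|x)=r(x|y)\,\frac{p_t(y)}{p_t(x)}=r(x|y)\;\mathbb E_x\left[\frac{p_{t|0}(y|x_0)}{p_{t|0}(x|x_0)}\right]. \tag{2}
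$$

The second equality follows by inserting the definition of $\mathbb E_x$.

The forward jump moments are

$$
b(x)=\sum_{y\neq x}(y-x)\,r(y|x),\qquad D(x)=\sum_{y\neq x}(y-x)^2\,r(y|x).
$$

The backward moments $\overleftarrow b(x,t)$ and $\overleftarrow D(x,t)$ are the same sums with $\overleftarrow r_t$ in place of $r$.

**Remark 2.1** (Reduction to a fixed starting point)**.** By (2), the backward moments for a general initial law are the $\mathbb E_x$-averages of the backward moments of the process started at $x_0$.

## 3. The Ehrenfest process

Take $S$ independent bits, each flipping at rate $\frac12$. The number $k$ of ones increases at rate $(S-k)/2$ and decreases at rate $k/2$. The *scaled Ehrenfest process* records

$$
x=\frac{2k-S}{\sqrt S}\in\Omega=\{-\sqrt S,\,-\sqrt S+\delta,\,\dots,\,\sqrt S\},\qquad \delta=\frac2{\sqrt S}.
$$

For $h=\pm\delta$ and $x,x+h\in\Omega$, its rates satisfy

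$$
2h^2\,r(x+h|x)=2-hx,\qquad 2h^2\,r(x|x+h)=2+hx+h^2. \tag{3}
$$

Its jump moments are $b(x)=-x$ and $D(x)=2$. It is reversible with respect to the binomial law $\pi(x)=2^{-S}\binom Sk$.

### 3.1. Backward rates for a fixed starting point

Start the process at $x_0$ and write $q_k=p_{t|0}(x|x_0)$, with $x$ and $k$ related as above. By (2), the backward birth and death rates at $x$ are $u_k/2$ and $v_k/2$, where

$$
u_k:=(k+1)\frac{q_{k+1}}{q_k},\qquad v_k:=(S-k+1)\frac{q_{k-1}}{q_k}.
$$

For this starting point we therefore have

$$
\overleftarrow b=\frac{u_k-v_k}{\sqrt S},\qquad \overleftarrow D=\frac{2(u_k+v_k)}{S}. \tag{4}
$$

We do not approximate $u_k$ or $v_k$ individually. Their sum is determined by their difference and their product, and these are easy to handle. Set

$$
\beta:=\frac{x_0-x\cosh t}{\sinh t}=x+2\,\frac{e^{-t}x_0-x}{1-e^{-2t}}. \tag{5}
$$

**Lemma 3.1.** *For $0\le k\le S$,*

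$$
u_k-v_k=\sqrt S\,\beta\qquad\text{and}\qquad u_kv_k\le k(S-k).
$$

*Proof.* Deferred to Appendix A. ∎

### 3.2. Jump moments of the time-reversal

For $h=\pm\delta$ define

$$
g_h:=\mathbb E_x\left[\frac{p_{t|0}(x+h|x_0)-p_{t|0}(x|x_0)}{h\,p_{t|0}(x|x_0)}\right].
$$

Thus $g_\delta$ is the expectation in (1), and $\frac12(g_\delta+g_{-\delta})$ is its central-difference version.

**Proposition 3.2** (Backward jump moments)**.** *Let $t>0$.*

*(i) For every $S\ge1$, every initial law and every $x\in\Omega$,*

$$
\overleftarrow b(x,t)=\mathbb E_x[\beta],\qquad
-\frac{2x^2+4\coth t}{S}\le\overleftarrow D(x,t)-2\le\frac{\mathbb E_x[\beta^2]}{S}. \tag{6}
$$

*(ii) Fix $K\ge1$. Uniformly over states with $|x|\le K$ and initial laws with $p_0([-K,K])\ge1/K$,*

$$
\overleftarrow D(x,t)=D(x)+O(S^{-1}), \tag{7}
$$

$$
\overleftarrow b(x,t)=-b(x)+D(x)\,g_\delta+O(S^{-1/2}), \tag{8}
$$

$$
\overleftarrow b(x,t)=-b(x)+D(x)\,\frac{g_\delta+g_{-\delta}}2+O(S^{-1}). \tag{9}
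$$

*Proof.* Deferred to Appendix A. ∎

Since $\Omega$ changes with $S$, so in general does $p_0$. The condition in (ii) only asks that some fixed fraction of the mass stays in a bounded interval. It holds for every tight family of initial laws, hence whenever $p_0$ converges weakly to a data distribution. No moments or regularity of the data are required.

**Remark 3.3** (Sharpness)**.** Let $S$ be even and $x=0$.

(a) *The remainder in (8) cannot be improved to $o(S^{-1/2})$.* Take $p_0=\pi$, which has mean zero and variance one and so satisfies the condition with $K=2$. Then $p_t=\pi$ and $\overleftarrow b(0,t)=b(0)=0$, while $1+\delta g_\delta=\pi(\delta)/\pi(0)=S/(S+2)$. The remainder is exactly

$$
R_1=-2g_\delta=\frac{2\sqrt S}{S+2}.
$$

The first formula of Winkler et al. (2024, Proposition 3.4) must therefore be amended. One can replace $o$ by $O$, as in (8), or keep $o$ and use the central difference, as in (9). Their second formula follows from (7) with the printed remainder.

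(b) *Some condition on $p_0$ is needed.* Start at $x_0=\sqrt S$ and put $\theta=\tanh(t/2)$. Then $q_k$ is proportional to $\binom Sk\theta^{-k}$, and (4) gives $\overleftarrow D(0,t)=\theta^{-1}+\theta=2\coth t$ for every even $S$. This does not tend to $2$.

**Remark 3.4** (Score matching gives the exact drift)**.** Let $p^{\mathrm{OU}}_{t|0}(\cdot|x_0)=\mathcal N(e^{-t}x_0,\,1-e^{-2t})$ be the Ornstein-Uhlenbeck kernel. By (5), the identity in (6) reads

$$
\overleftarrow b(x,t)=-b(x)+D(x)\,\mathbb E_x\big[\nabla_x\log p^{\mathrm{OU}}_{t|0}(x|x_0)\big]. \tag{10}
$$

The expectation is the least-squares predictor of the Gaussian score from an Ehrenfest sample. It is thus the minimizer of the loss $\mathcal L_{\mathrm{OU}}$ of Winkler et al. (2024). That loss was motivated by the limit $S\to\infty$, but it determines the backward drift exactly for every $S$.

## 4. Conclusion

The jump moments of the time-reversed Ehrenfest process follow from two properties of a generating polynomial: it solves a first-order differential equation, and its zeros are real. The first gives the drift, and the two together bound the second moment. The finite-difference formula of Winkler et al. (2024), with its correct remainder, is then a rearrangement.

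## References

Amos, D. E. Computation of modified Bessel functions and their ratios. *Mathematics of Computation*, 28:239–251, 1974.

Campbell, A., Benton, J., De Bortoli, V., Rainforth, T., Deligiannidis, G., and Doucet, A. A continuous time framework for discrete denoising models. *NeurIPS*, 2022.

Chandra, N. A., Li, Y. L., Amin, A. N., Ali, A., Rollins, J., Ober, S. W., Raghu, A., and Wilson, A. G. A unification of discrete, Gaussian, and simplicial diffusion. arXiv:2512.15923, 2025.

Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

Kac, M. Random walk and the theory of Brownian motion. *American Mathematical Monthly*, 54:369–391, 1947.

Karlin, S. and McGregor, J. Ehrenfest urn models. *Journal of Applied Probability*, 2:352–376, 1965.

Laforgia, A. and Natalini, P. Some inequalities for modified Bessel functions. *Journal of Inequalities and Applications*, Article 253035, 2010.

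Pham, L.-T.-N., Shariatian, D., Ocello, A., Conforti, G., and Durmus, A. Bit-level discrete diffusion with Markov probabilistic models: An improved framework with sharp convergence bounds under minimal assumptions. arXiv:2502.07939, 2025.

Pitman, J. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A*, 77:279–303, 1997.

Shenfeld, Y., Baptista, R., and Peluchetti, S. Binomial flows: Denoising and flow matching for discrete ordinal data. arXiv:2605.00360, 2026a.

Shenfeld, Y., Baptista, R., and Peluchetti, S. Jumping up and down: Denoiser diffusion models for discrete ordinal data. arXiv:2610.02754, 2026b.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

Winkler, L. Time-reversible bridges of data with machine learning. arXiv:2412.13665, 2024.

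Winkler, L., Richter, L., and Opper, M. Bridging discrete and continuous state spaces: Exploring the Ehrenfest process in time-continuous diffusion models. *ICML*, 2024. arXiv:2405.03549.

## A. Proofs and an additional statement

**Proof of Lemma 3.1.** At time $t$, a bit differs from its initial value with probability $\frac12(1-e^{-t})$, that is, with odds $\theta=\tanh(t/2)$. Let $m=\frac12(S+\sqrt S\,x_0)$ be the initial number of ones. By independence,

$$
G(z):=\sum_{k=0}^Sq_kz^k=c\,(z+\theta)^m(z+\theta^{-1})^{S-m}
$$

for some $c>0$. Since $\theta^{\pm1}=\coth t\mp1/\sinh t$, the logarithmic derivative gives

$$
(z^2+2z\coth t+1)\,G'(z)=\Big(Sz+S\coth t+\frac{\sqrt S\,x_0}{\sinh t}\Big)G(z).
$$

Comparing coefficients of $z^k$ and using $2k-S=\sqrt S\,x$, we get

$$
(k+1)q_{k+1}-(S-k+1)q_{k-1}=\sqrt S\,\beta\,q_k.
$$

This is the first claim.

The second claim is trivial for $k\in\{0,S\}$, because $v_0=u_S=0$. For $0<k<S$, write $q_j=\binom Sj a_j$, so that

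$$
u_k=(S-k)\,\frac{a_{k+1}}{a_k},\qquad v_k=k\,\frac{a_{k-1}}{a_k}. \tag{11}
$$

The claim becomes Newton's inequality $a_{k-1}a_{k+1}\le a_k^2$, whose classical proof we recall (Hardy et al., 1952). Up to a constant factor, differentiating a polynomial $\sum_j\binom nj a_jz^j$ deletes the first term of the sequence $(a_j)$. Reversing its coefficients reverses the sequence. Both operations keep all zeros real, the first by Rolle's theorem. Starting from $G$, they lead to $a_{k-1}+2a_kz+a_{k+1}z^2$, whose discriminant is therefore nonnegative. ∎

**Proof of Proposition 3.2.** (i) By Remark 2.1 we may fix $x_0$. Then $\overleftarrow b=\beta$ by (4) and Lemma 3.1, and it remains to show

$$
S-x^2-2\coth t\;\le\; u_k+v_k\;\le\; S+\tfrac12\beta^2.
$$

The upper bound follows from the lemma:

$$
(u_k+v_k)^2=(u_k-v_k)^2+4u_kv_k\le S\beta^2+S^2\le\big(S+\tfrac12\beta^2\big)^2.
$$

The lower bound is trivial for $k=S$, where $x^2=S$. For $k<S$, the definitions and the lemma give

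$$
u_kv_{k+1}=(k+1)(S-k)\ge u_{k+1}v_{k+1},
$$

so $u_{k+1}\le u_k$. The difference $u_k-v_k=\sqrt S\,\beta$ drops by exactly $2\coth t$ when $k$ increases by one, so $v_{k+1}\le v_k+2\coth t$. By the inequality of arithmetic and geometric means,

$$
u_k+v_k+2\coth t\;\ge\; u_k+v_{k+1}\;\ge\;2\sqrt{k(S-k)}\;=\;\sqrt{S(S-x^2)}\;\ge\; S-x^2.
$$

(ii) We have $\mathbb E_x[x_0^2]=O(1)$. This is immediate for data supported in $[-K,K]$, and Lemma A.1 below derives it from (i) in general. So (6) gives $\overleftarrow b=O(1)$ and $\overleftarrow D=2+O(\delta^2)$, which is (7).

For $h=\pm\delta$, the definition of the moments together with (2) and (3) yields

$$
\overleftarrow D+h\overleftarrow b=2h^2\,\overleftarrow r_t(x+h|x)=(2+hx+h^2)(1+hg_h).
$$

Equivalently,

$$
(2+hx+h^2)\,g_h=\overleftarrow b-x+\Big(\frac{\overleftarrow D-2}{h}-h\Big). \tag{12}
$$

The last bracket is $O(\delta)$. Hence $2g_h=\overleftarrow b-x+O(\delta)$ for both signs of $h$, which proves (8).

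The bracket is also odd in $h$, so adding the two cases of (12) gives

$$
(2+\delta^2)(g_\delta+g_{-\delta})+\delta x\,(g_\delta-g_{-\delta})=2(\overleftarrow b-x).
$$

Since $g_{\pm\delta}=O(1)$ and $g_\delta-g_{-\delta}=O(\delta)$, this proves (9). ∎

The following lemma is needed only for data with unbounded support.

**Lemma A.1** (Posterior second moment)**.** *If $|x|\le K$ and $p_0([-K,K])\ge1/K$, then $\mathbb E_x[x_0^2]=O(1)$.*

*Proof.* Let $\lambda(y):=p_{t|0}(x|y)$. By reversibility, $\lambda(y)=\pi(x)\,p_{t|0}(y|x)/\pi(y)$. Up to a constant factor, $\lambda$ is therefore the sequence $(a_k)$ for the process started at $x$ and observed at $y=(2k-S)/\sqrt S$. By Newton's inequality, $\log\lambda$ is concave when interpolated linearly between grid points.

Apply Proposition 3.2(i) and (4) to this process. For $y$ in any fixed bounded interval,

$$
2u_k=S+\sqrt S\;\frac{x-y\cosh t}{\sinh t}+O(1),\qquad 2(S-k)=S-\sqrt S\,y.
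$$

By (11), the slope of $\log\lambda$ on $[y,y+\delta]$ is then

$$
\frac1\delta\log\frac{u_k}{S-k}=\frac{x-e^{-t}y}{2\sinh t}+O(\delta). \tag{13}
$$

Put $L=e^t(K+4\sinh t)$. For large $S$, (13) shows that the slope is $O(1)$ on $[-L,L]$, at most $-1$ at $L$, and at least $1$ at $-L$. By concavity, the last two bounds persist beyond $\pm L$. Hence there is a constant $C=C(t,K)$ with

$$
\lambda(y)\le Ce^{-|y|}\min_{|y'|\le K}\lambda(y')\qquad\text{for all }y\in\Omega.
$$

Since $p_0([-K,K])\ge 1/K$, we conclude that

$$
\mathbb E_x[x_0^2]=\frac{\sum_yy^2\lambda(y)p_0(y)}{\sum_y\lambda(y)p_0(y)}\le CK\,\sup_{y\in\mathbb R}\,y^2e^{-|y|}.
$$

∎
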